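# K-means Local Optimality on Small-Integer Data: A Dichotomy for Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Metel and Takeda modified the K-means algorithm so that, for any Bregman divergence, it ends at a locally optimal solution in the continuous sense (C-local) or the discrete sense (D-local), at the usual cost per iteration. We ask how many iterations these guarantees require when the data are small integers, and answer this for separable divergences with an analytic generator. A C-local solution is always reached in polynomially many iterations. The same holds for a D-local solution if and only if the generator is a polynomial. For the KL and Itakura–Saito divergences, there are $N$ unweighted points with entries in $\{1,2\}$ on which, with two clusters and constant probability over the initialization, K-means stops in its second iteration and the discrete guarantee takes $2^{\Omega(N)}$ more. On two-valued data, finding any D-local solution is PLS-complete for the inverse Gaussian divergence, and PLS-hard under nonuniform reductions for KL and Itakura–Saito.

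## 1. Introduction

The K-means algorithm (Lloyd, 1982) alternates between assigning points and averaging clusters, and it applies to every Bregman divergence (Banerjee et al., 2005). Li et al. (2025) showed that its output need not be locally optimal. Their LO-K-means algorithm adds one step, in two versions: C-LO returns a local minimum of a continuous relaxation, and D-LO returns a clustering that no single reassignment improves. They proved finite termination and bounded the cost of one iteration.

Their experiments use low-precision data, including integer grids and word counts, and D-LO sometimes takes a hundred times as many iterations as K-means. The known exponential lower bounds do not apply to such data, because they use numbers with many digits. This suggests the following question.

> *When the data are small integers, does a local optimality guarantee cost only polynomially many iterations?*

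For C-local solutions it does. For D-local solutions the answer depends on the divergence.

**Our contribution**

- We prove a polynomial iteration bound for C-LO with every generator considered here, and for D-LO with every polynomial generator (Theorems 3.1 and 3.2).
- We show that D-LO has no polynomial bound for any other generator, even with two clusters, unit weights and two-valued data. For KL and Itakura–Saito the lower bound is $2^{\Omega(N)}$. These bounds hold for every rule for choosing the improving move (Theorem 4.5).
- We prove that finding a D-local solution by any method is PLS-hard on the same kind of data (Theorem 4.6). The exponentially many scales that such a result needs are produced by the divergence, since the input contains no large numbers.

**Notation.** We write $\Delta h(a)=h(a+1)-h(a)$. For a 0/1 vector $\sigma$, let $|\sigma|$ be its number of ones and $\bar\sigma=1-\sigma$. For a set $T$ of indices, let $\sigma(T)=\sum_{u\in T}\sigma_u$ and $\sigma^T=\prod_{u\in T}\sigma_u$. Implied constants may depend on the generator unless stated otherwise.

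## 2. Preliminaries

### 2.1 Problem Formulation

A *grid instance* consists of $N>K$ distinct points $x_n\in\{0,1/R,\dots,1\}^d$ with positive integer weights $w_n$ of total $W$. It is *binary* if $R=1$ and all weights equal 1. An assignment $P$ of the points to $K$ clusters, together with centers $C$, has loss
$$f(P,C)=\sum_n w_nD(x_n,c_{P(n)}).$$
We put $F(P)=\min_Cf(P,C)$.

### 2.2 Bregman Divergences

We take $D(x,c)=\phi(x)-\phi(c)-\langle x-c,\nabla\phi(c)\rangle$ with $\phi(x)=\sum_i\psi(x_i)$. Throughout, the *generator* $\psi$ is real analytic on a neighborhood of $[0,1]$, and $0<\mu\le\psi''\le\bar\mu$ on $[0,1]$. The squared Euclidean distance has $\psi(t)=t^2$. Three further examples are
$$\psi_{\rm KL}(t)=(1+t)\log(1+t),\qquad \psi_{\rm IS}(t)=-\log(1+t),\qquad \psi_{\rm IG}(t)=\frac1{1+t}.$$
A binary instance for one of these is the same as a data set in $\{1,2\}^d$ under the usual KL, Itakura–Saito or inverse Gaussian divergence.

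If a cluster has weight $s$ and weighted mean $c'$, then replacing its center $c$ by $c'$ lowers $f$ by $sD(c',c)$ (Banerjee et al., 2005). So the optimal centers are the means $c_k$. Writing $s_k$ for the cluster weights,
$$F(P)=\sum_nw_n\phi(x_n)-\sum_ks_k\phi(c_k).\tag{1}$$

### 2.3 Local Optimality Conditions

A *move* reassigns one point, and it is *improving* if it lowers $F$. Following Li et al. (2025), $P$ is **D-local** if it has no improving move. It is **C-local** if it is a local minimum of $F$ over fractional assignments.

We use two facts from that paper. D-local solutions have no empty cluster (Proposition 2.6). If a point $x$ of unit weight moves from cluster $a$ to cluster $b$, and primes denote the new values, then (Lemma 4.1)
$$F(P')-F(P)=D(x,c_b)-D(x,c_a)-(s_a-1)D(c_a',c_a)-(s_b+1)D(c_b',c_b).\tag{2}$$

## 3. LO-K-means Algorithm

The algorithm of Li et al. (2025) draws $K$ distinct data points uniformly at random as initial centers, called *seeds*. Each iteration then runs as follows.

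- **Step 1.** Assign each point to its nearest center, taking the smallest index in a tie.
- **Step 2.** Fill each empty cluster with a point that differs from its current center and is not alone in its cluster.
- **Step 3.** Replace the centers by the cluster means.
- **New Step.** This step is entered if the assignment is the one with which the previous iteration ended. C-LO moves one tied point to another of its nearest centers, whereas D-LO makes one improving move. The centers are then updated. If there is no such move, the algorithm stops.

Plain K-means stops on reaching the New Step. C-LO ends at a C-local solution and D-LO at a D-local one (Li et al., 2025, Theorem 4.4). We allow D-LO to choose *any* improving move, so our results include the steepest variant Min-D-LO. All comparisons are exact.

### 3.1 Polynomial Iteration Bounds

The next two results hold for every $K$ and all seeds. They are proved in Appendix A.

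**Theorem 3.1.** *On a grid instance, K-means and C-LO stop within $O\big((\bar\mu/\mu)\,dR^2W^4\big)$ iterations, where the implied constant is absolute.*

After rescaling, this covers counts in $\{1,\dots,R+1\}$ under KL or Itakura–Saito, where $\bar\mu/\mu\le(R+1)^2$.

**Theorem 3.2.** *If $\psi$ is a real polynomial of degree $r$, then D-LO stops within $(dRW)^{O(r^2)}$ iterations on a grid instance.*

### 3.2 Previous Research on Iteration Counts

Har-Peled and Sadri (2005) proved a polynomial bound for Euclidean K-means on a grid, and Theorem 3.1 adapts their argument. For unrestricted coordinates, Vattani (2011) gave an exponential lower bound, which Manthey and Röglin (2013) transferred to Bregman divergences.

Search by single moves is Hartigan's method (Telgarsky and Vattani, 2010). Slonim et al. (2013) studied it for Bregman divergences. Manthey and van Rhijn (2023) constructed one improving sequence of length $2^{\Omega(N)}$, using $\Theta(N)$ clusters.

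The closest work is by Manthey et al. (2024). For the squared Euclidean distance and each $K\ge2$, they prove that finding a D-local solution is complete for PLS, the class of polynomial local search problems. They also obtain starting points from which every improving sequence is exponentially long. We borrow their idea of working with an odd number of points split almost evenly.

These lower bounds all take their exponential range of scales from the input. Hardness with small coefficients has recently been proved for KKT points of quadratic programs (Deligkas et al., 2026), where the solutions are continuous. Here both the data and the solutions are binary.

## 4. Lower Bounds for Discrete Local Optimality

We simulate a Boolean local search whose priorities are encoded by small integer combinations of values of $\psi$. The proofs are in Appendix B.

### 4.1 Lexicographic Instances and Ladders

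A *lexicographic instance* has variables $\xi\in\{0,1\}^m$ and an ordered list of Boolean *tests* $g_1,\dots,g_J$, each depending on at most six variables. Flipping one variable is improving if it increases $(g_1(\xi),\dots,g_J(\xi))$ lexicographically. Finding a local optimum is PLS-complete, even when the tests are clauses with at most four literals (Scheder and Tantow, 2025, Theorem 3).

Exponential counters for local search are well known (e.g., Monien and Tscheuschner, 2010). We need one that is lexicographic and has linear size.

**Lemma 4.1.** *For every $\ell\ge1$ there is a lexicographic instance with $m=J=3\ell$ and a start from which every maximal improving sequence has $2^{\ell+1}-2$ flips.*

Let $N=2L+1$ and $S=\lfloor L/10\rfloor$, and define
$$h_n(a)=n\psi(a/n),\qquad \gamma_a=\Delta^7(h_L+h_{L+1})(a)\quad(0\le a\le S-7).$$

**Definition 4.2.** A number given as $\sum_a\nu_a\gamma_a$ with integers $\nu_a$ has *cost* $\sum_a|\nu_a|$. A *ladder* is a sequence of positive numbers of this form, each at least 100 times the next. Its cost is the largest cost of its terms.

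**Lemma 4.3.** *The following ladders exist for all sufficiently large odd $N$.*

1. *If $\psi$ is not a polynomial and $\tau$ is any fixed number: length at least $\tau\log N$ and cost at most $N^2$.*
2. *For $\psi_{\rm KL}$ and $\psi_{\rm IS}$: length $\Omega(N)$ and cost at most $N^2$.*
3. *For $\psi_{\rm IG}$: length $\Omega(N)$ and cost at most $N^{14}$, computable in time polynomial in $N$.*

### 4.2 Simulation by Two Clusters

**Theorem 4.4.** *Fix $\psi$ and a positive integer $\rho$. There is $\varepsilon>0$ such that the following holds for all large odd $N$. Suppose we are given a lexicographic instance with $1\le m\le\varepsilon N$ and $J\le N$, a start $\xi^0$, and a ladder of length $J+2$ and cost at most $N^\rho$. Then we can construct in polynomial time a binary instance with $N$ points, $K=2$ and $d\le N^{\rho+12}$ that has these properties.*

1. *With probability at least $1/3$ over the seeds, K-means and C-LO stop in their second iteration, and every run of D-LO spends two iterations on each flip of some maximal improving sequence from $\xi^0$.*
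2. *For $\psi_{\rm KL}$, $\psi_{\rm IS}$ and $\psi_{\rm IG}$, one can add polynomially many binary coordinates so that a local optimum of the lexicographic instance can be read off from every D-local solution.*

### 4.3 Computational Complexity Analysis

**Theorem 4.5 (Dichotomy).** *The number of iterations of D-LO on grid instances is bounded by a polynomial in $d,R,W$ if and only if $\psi$ is a polynomial.*

*More precisely, suppose that $\psi$ is not a polynomial, and fix $\tau$. For all large odd $N$ there is a binary instance with $K=2$ and $d\le N^{14}$ on which, with probability at least $1/3$, C-LO stops in its second iteration and every run of D-LO takes at least $N^\tau$ iterations. For $\psi_{\rm KL}$ and $\psi_{\rm IS}$, the bound $N^\tau$ can be replaced by $2^{\Omega(N)}$.*

There are only $2^N$ assignments, so the last bound is optimal up to the constant in the exponent.

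**Theorem 4.6 (Hardness).** *Consider finding a D-local solution of a binary instance with $K=2$. For $\psi_{\rm IG}$ this problem is PLS-complete. For $\psi_{\rm KL}$ and $\psi_{\rm IS}$ it is PLS-hard under reductions with polynomial advice. In particular, a polynomial-time algorithm for either would give polynomial-size circuits for every problem in PLS.*

## 5. Conclusion

On small-integer data, the two guarantees of LO-K-means have the same cost per iteration but can have very different total costs. Resolving a tie shifts a center by an inverse-polynomial amount, which forces progress. The gain (2) of a general move is a difference of such amounts, and it can be far smaller when the generator is not a polynomial.

The lower bounds concern exact optimality. If the New Step accepts only gains of at least $\epsilon$, the proof of Theorem 3.1 applies with $O(\bar\mu dW/\epsilon)$ additional iterations. For KL and Itakura–Saito, the long ladders come from the pigeonhole principle, and we do not know how to compute them efficiently. Doing so would remove the advice from Theorem 4.6.

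## Appendix A. Proofs in Section 3

**Proof of Theorem 3.1.** The loss lies in $[0,\bar\mu dW/2]$, and $D(x,c)\ge\frac\mu2\|x-c\|^2$. Every center that occurs, including each seed, has coordinates with a common denominator $Rs$ for some integer $s\le W$. Put
$$\delta=\frac{\mu}{2R^2W^3}.$$

If recentering a cluster of weight $s'$ changes its center, the center moves by at least $1/(Rss')$, so $f$ drops by at least $\delta$. Filling an empty cluster and placing its center on the transferred point also lowers $f$ by at least $\delta$.

Suppose that an iteration does neither of these things and does not enter the New Step. Its centers are unchanged, so the next iteration repeats its assignment and enters the New Step. Hence:

(∗) Of any two consecutive iterations, one lowers $f$ by at least $\delta$ or enters the New Step.

When the New Step is entered, $f$ has not changed during that iteration. So Step 1 left no cluster empty, and the tie rule implies that the centers are distinct. A tied point therefore differs from both tied centers. Moving it preserves $f$ and changes the mean of the receiving cluster, so recentering gains at least $\delta$. The number of iterations is thus at most $\bar\mu dW/\delta+O(1)$. ∎

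**Proof of Theorem 3.2.** Affine terms do not affect $D$, so write $\psi=\sum_{j=2}^r\theta_jt^j$. After the first assignment, split the run into operations of four kinds:

- reassigning one point in Step 1;
- filling one empty cluster and placing its center;
- recentering one cluster;
- making one improving move and recentering.

No operation increases $f$, and the terms of $f$ that it changes involve at most four centers.

The divergence of $t^j$ between a grid point and a center with denominator $Rs$ is a multiple of $(Rs)^{-r}$, of absolute value at most $(r+1)d$. So each operation changes $f$ by $\langle\theta,v\rangle/\Pi$, where
$$1\le\Pi\le(RW)^{4r},\qquad v\in\mathbb Z^{r-1},\qquad \|v\|_\infty\le H:=2(r+1)dW(RW)^{4r}.$$

For every integer vector $v$ with $\|v\|_\infty\le H$, require $\langle\bar\theta,v\rangle\ge1$ if $\langle\theta,v\rangle>0$, and $\langle\bar\theta,v\rangle=0$ if $\langle\theta,v\rangle=0$. A multiple of $\theta$ satisfies this finite system. The feasible set contains no line, because the signed unit vectors are among the $v$. It therefore has a vertex $\bar\theta$, and $\|\bar\theta\|_\infty\le(rH)^r$ by Cramer's rule.

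Along the same run, let $\bar f$ be the expression $f$ with $\bar\theta$ in place of $\theta$. Then $\bar f$ never increases, and it drops by at least $(RW)^{-4r}$ whenever $f$ drops. Also $|\bar f|\le r(r+1)dW(rH)^r$. So $f$ drops at most $(dRW)^{O(r^2)}$ times, and (∗) completes the proof. ∎

## Appendix B. Proofs in Section 4

### B.1 Proofs of Lemmas 4.1 and 4.3

**Proof of Lemma 4.1.** Encode $t_1,\dots,t_\ell\in\mathbb Z_6$ by three bits each, using the cyclic list $000,100,110,111,011,001$. Flipping a bit of a legal word either changes its value by $\pm1$ or makes it illegal. Put $t_0=1$ and $s_j=2t_{j-1}-t_j\bmod6$.

For $j\le\ell$, test $j$ states that $t_{j-1}$ and $t_j$ are legal and $s_j\in\{0,1,2\}$. These tests are followed, for $j=1,\dots,\ell$ in order, by the two tests "$s_j\in\{0,1\}$" and "$s_j=0$". Start from $t_1=\dots=t_\ell=0$, so that $s=(2,0,\dots,0)$.

The first $\ell$ tests stay true along any improving sequence. Subject to this, $t_j$ can be incremented exactly when $s_j\ge1$ and, if $j<\ell$, $s_{j+1}=0$. The increment lowers $s_j$ by 1 and raises $s_{j+1}$ by 2, so it is improving. A permitted decrement reverses such an increment and is not improving.

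If $s\ne0$, the last $j$ with $s_j>0$ can be incremented. So the sequence ends exactly when $s=0$. Each increment lowers $\sum_js_j(2^{\ell-j+1}-1)$ by one, and this sum starts at $2^{\ell+1}-2$. ∎

**Proof of Lemma 4.3.** The three parts use finite differences (as Qian and Wang, 2006, do for sums of square roots), Dirichlet's pigeonhole argument, and prime denominators (compare Wojtczak, 2018).

*Part 1.* Every derivative of $\psi$ has finitely many zeros in $[0,1]$. Choose $t_0\in(0,1/20)$ at which none of them vanishes, and let $a_0=\lfloor t_0L\rfloor$. For fixed $k\ge7$, the mean value theorem for differences gives
$$\delta_k:=\Delta^k(h_L+h_{L+1})(a_0)=\big(2\psi^{(k)}(t_0)+o(1)\big)L^{1-k}.$$
This is a difference of order $k-7$ of the sequence $\gamma_a$, so it has cost $2^{k-7}$. Moreover, $|\delta_k/\delta_{k+1}|=\Theta(L)$.

Fix $k^*$. For large $L$, the numbers $100^i|\delta_k|$ with $7\le k\le k^*$ and $0\le i\le\log_{100}\sqrt L$, listed in decreasing order, form a ladder of cost at most $2^{k^*}\sqrt L\le N^2$. Its length exceeds $\tau\log N$ if $k^*$ was chosen large enough.

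*Part 2.* Let $\mathcal P$ be the set of primes in $[L+8,L+S+1]$. The prime number theorem gives $|\mathcal P|=\Omega(N/\log N)$. For $p\in\mathcal P$ write $\gamma^{(p)}=\gamma_{p-L-8}$.

Up to terms affine in $a$, the function $h_n(a)$ equals $(n+a)\log(n+a)$ for KL and $-n\log(n+a)$ for Itakura–Saito. So $\gamma^{(p)}$ is an integer combination of $\log(p-8),\dots,\log p$ in which $\log p$ has a nonzero coefficient. The numbers $\gamma^{(p)}$ are linearly independent over $\mathbb Q$. Indeed, exponentiating a nontrivial integer relation would express a nonzero power of its largest prime as a product of integer powers of smaller positive integers.

The combinations of the $\gamma^{(p)}$ with coefficients in $\{0,\dots,N\}$ therefore form a set $Z_1$ of $(N+1)^{|\mathcal P|}=2^{\Omega(N)}$ distinct reals. Given $Z_j$, divide its convex hull into 100 equal intervals, and let $Z_{j+1}$ consist of its points in the most populated one. For $\Omega(N)$ rounds the sets have at least two points. Their diameters form a ladder of cost at most $N|\mathcal P|\le N^2$.

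*Part 3.* Now $h_n(a)=n^2/(n+a)$. So $\gamma^{(p)}$ is an integer combination of $1/(p-8),\dots,1/p$, with coefficient $(L+1)^2$ on $1/p$. Hence
$$(p-1)\cdots(p-8)\,\gamma^{(p)}=u_p/p$$
for an integer $u_p$ not divisible by $p$. Since $\gamma^{(p)}=O(N^{-6})$, the number $u_p/p$ has size $O(N^2)$ and cost at most $N^8$. Fix $p_0\in\mathcal P$. The positive integer $u=|u_{p_0}|$ has size $O(N^3)$ and cost at most $N^9$.

Let $\Pi=\prod_{p\in\mathcal P}p=2^{\Omega(N)}$. For an integer $0<t<\Pi$, the Chinese remainder theorem gives integers $0\le\nu_p<p$ and an integer $I=O(N^4)$ with $\sum_p\nu_pu_p/p=t/\Pi+I$. Thus
$$\frac{ut}\Pi=u\sum_p\nu_p\frac{u_p}p-Iu$$
has cost $O(N^{13})$. Let $t$ run through the powers of 100 below $\Pi$. All the coefficients are computable in polynomial time. ∎

### B.2 Supporting Lemmas for Theorem 4.4

Subtracting an affine function from $\psi$ changes neither $D$ nor $\gamma_a$. So assume $\psi(0)=\psi'(0)=0$, and put $\kappa=\psi''(0)/2>0$. Throughout, $\varepsilon$ is sufficiently small and $N$ is sufficiently large.

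We identify a binary coordinate with the set $E$ of points at which it equals 1, and call $E$ a *column*. For clusters $P_1,P_2$ of sizes $n_1,n_2$, its *gain* is
$$h_{n_1}(|E\cap P_1|)+h_{n_2}(|E\cap P_2|).$$
By (1), $F$ is a constant minus the sum of the gains.

Divide the points into sets $A$ and $B$ of size $M=L-m$ and a set $U$ of size $2m+1$. An assignment is *balanced* if its cluster sizes are $L$ and $L+1$. It is *valid* if, in addition, one cluster contains $A$ and the other contains $B$.

We describe a valid assignment by the indicator $\sigma\in\{0,1\}^U$ of the points that lie with $A$, so $|\sigma|\in\{m,m+1\}$. The moves between valid assignments are the single-bit changes of $\sigma$ that keep $|\sigma|$ in this range.

The first gadget keeps the search among valid assignments. Call a pair of points a *conflict* if it joins $A$ to $B$ or lies inside $U$. The *frame* has one column $\{x,y\}$ for each pair that is not a conflict, and two columns $\{x\}$ and $\{y\}$ for each conflict. Let $\Phi$ be its total gain.

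**Lemma B.1.** *The gain $\Phi$ is constant on valid assignments. Every move from a valid assignment to an invalid one lowers $\Phi$ by at least $\kappa/(2N)$. Every balanced invalid assignment has a move to a balanced assignment that raises $\Phi$ by at least $\kappa/(2N)$.*

*Proof.* Put
$$\beta(n)=h_n(2)-2h_n(1),\qquad \zeta(n)=(N-1)\,n\,h_n(1)+\tbinom n2\beta(n).$$
Suppose that cluster $k$ contains $a_k,b_k,u_k$ points of $A,B,U$. It then contains $e_k=a_kb_k+\binom{u_k}2$ conflicts. Each point lies in $N-1$ frame columns, so
$$\Phi=\sum_{k=1,2}\big(\zeta(n_k)-e_k\beta(n_k)\big).\tag{3}$$
This has the same value on all valid assignments.

For large $n$ we have convergent expansions in powers of $1/n$, which may be differentiated term by term:
$$\beta(n)=\frac{2\kappa}n+O(n^{-2}),\qquad nh_n(1)=\kappa+O(n^{-1}),\qquad \tbinom n2\beta(n)=\kappa n+\text{const}+O(n^{-1}).$$
Thus $\zeta''=O(N^{-2})$ on $[L-1,L+2]$. A move from a balanced assignment therefore changes $\zeta(n_1)+\zeta(n_2)$ by $O(N^{-2})$.

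*Leaving the valid assignments.* Moving a point of $A\cup B$ puts $M$ conflicts inside a cluster. It raises $\sum_ke_k\beta(n_k)$ by
$$M\beta(L+O(1))+O(m^2/N^2)\ge\kappa.$$
The only other possibility changes $\{u_1,u_2\}$ from $\{m,m+1\}$ to $\{m-1,m+2\}$. On $[0,m+2]$, the function $u\mapsto\binom u2\beta(M+u)$ has second derivative $(2\kappa+O(\varepsilon)+o(1))/M\ge\kappa/M$. So this move raises $\sum_ke_k\beta(n_k)$ by at least $2\kappa/M$. The second claim follows.

*Balanced invalid assignments.* Let cluster 1 be the larger one. Put $\alpha=a_1-a_2$, $\alpha'=b_1-b_2$ and $s=\alpha+\alpha'$. By symmetry between $A$ and $B$, assume $\alpha\ge\alpha'$. We have
$$u_1-u_2=1-s,\qquad e_1-e_2=\frac{Ms}2+m(1-s).$$
Write $\beta(L)=\bar\beta(1+\lambda)$ and $\beta(L+1)=\bar\beta(1-\lambda)$. Then $\bar\beta=(4\kappa+o(1))/N$ and $\lambda=1/(2L)+O(L^{-2})$. Set
$$\vartheta=\lambda(M-2m)=\frac12-\frac{3m}{2L}+O(1/L).$$

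Move a point from cluster 1 to cluster 2, and suppose that it has $d_k$ conflicts with points of cluster $k$. The result is balanced. By (3), the increase of $\Phi$ divided by $\bar\beta$ is
$$d_1-d_2+\lambda\big(d_1+d_2-2(e_1-e_2)\big)=
\begin{cases}-s(1+\vartheta)&\text{for a point of }U,\\ \alpha+\vartheta(1-s)&\text{for a point of }B.\end{cases}$$

If $s<0$, then $u_1>0$, and the first value is at least 1.

If $s\ge0$, then $b_1>0$. Otherwise $\alpha'=-M$ would force $\alpha=M$, and the assignment would be valid. Since $\alpha\ge s/2$ and $s\le2m+2$, the second value is at least
$$\vartheta+s\big(\tfrac12-\vartheta\big)\ge\tfrac12-O(\varepsilon)-o(1)\ge\tfrac14.$$
In both cases $\Phi$ rises by at least $\bar\beta/4\ge\kappa/(2N)$. ∎

The second gadget realizes a prescribed objective exactly, although the cluster sizes change at every move. Fix $A^0\subset A$ and $B^0\subset B$, each of size $S$.

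**Lemma B.2.** *Let $T\subseteq U$ with $|T|\le6$, and let $0\le a\le S-7$. For either choice of sign, one can construct $O(N^6)$ columns inside $U\cup A^0\cup B^0$ whose total gain on valid assignments is a constant plus $\pm\gamma_a\sigma^T$.*

*Proof.* Let cluster 1 contain $A$. A column made of $V\subseteq U$, $i$ points of $A^0$ and $j$ points of $B^0$ has gain
$$\Gamma_{V,i,j}(\sigma)=h_{M+|\sigma|}\big(i+\sigma(V)\big)+h_{M+|\bar\sigma|}\big(j+\bar\sigma(V)\big).$$
For fixed $t,i,j$, the sum
$$\sum_{|V|=t}\big(\Gamma_{V,i,j}+\Gamma_{V,j,i}\big)\tag{4}$$
depends only on $|\sigma|$. It is also invariant under $\sigma\mapsto\bar\sigma$, which exchanges $|\sigma|=m$ and $|\sigma|=m+1$. So it is constant on valid assignments.

For $|V|\le6$, it follows that $-\Gamma_{V,i,j}$ is a constant plus the gain of at most $2N^6$ columns. It now suffices to write $\gamma_a\sigma^T$ as a signed sum of $O(1)$ such functions $\Gamma$.

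Let $t=|T|$. We have
$$\sum_{V\subseteq T}(-1)^{t-|V|}h_n\big(a+\sigma(V)\big)=\sigma^T\Delta^th_n(a),$$
because the terms cancel in pairs if $\sigma_u=0$ for some $u\in T$.

Apply $\Delta^{7-t}$ in the variable $a$ to $\sum_{V\subseteq T}(-1)^{t-|V|}\Gamma_{V,a,0}$. Since $7-t\ge1$, the contribution of cluster 2 vanishes, and we obtain $\sigma^T\Delta^7h_{n_1}(a)$.

Symmetrically, we obtain $\bar\sigma^V\Delta^7h_{n_2}(a)$ for every $V\subseteq T$. The identity $\sigma^T=\sum_{V\subseteq T}(-1)^{|V|}\bar\sigma^V$ then gives $\sigma^T\Delta^7h_{n_2}(a)$. As $\{n_1,n_2\}=\{L,L+1\}$, the two expressions add up to $\gamma_a\sigma^T$. ∎

We next choose the objective. Name the bits of $\sigma$ as $y_1,y_1',\dots,y_m,y_m',z$, and put
$$\xi_i(\sigma)=\frac{1+y_i-y_i'}2,\qquad \pi(\sigma)=z+\sum_i(1-y_i)(1-y_i').$$
Call $\sigma$ *pure* if $|\sigma|=m$ and $\pi(\sigma)=0$. Then $z=0$ and each pair $(y_i,y_i')$ contains exactly one 1. So $\xi(\cdot)$ is a bijection from the pure states to $\{0,1\}^m$.

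Let $\omega_0,\dots,\omega_{J+1}$ be the ladder, and let $q$ be the multilinear extension of $\sum_{j=1}^J\omega_jg_j$. Define
$$Q(\sigma)=64\,q(\xi(\sigma))-\omega_0\pi(\sigma)-\omega_{J+1}|\sigma|.$$

**Lemma B.3.** *Consider the moves between valid assignments that increase $Q$. Every maximal sequence of them from a pure state follows a maximal sequence of improving flips, with two moves per flip. Every state with no such move is pure and encodes a local optimum.*

*Proof.* An improving flip raises $q$ by at least $\frac{98}{99}\omega_J$, and no other flip raises $q$. Also $0\le64q<0.65\,\omega_0$ on $[0,1]^m$, and $\omega_{J+1}\le\omega_0/100$. Hence a move that changes $\pi$ increases $Q$ exactly when it lowers $\pi$.

From a pure state $\xi$, a move must add a 1. Setting $z=1$ raises $\pi$. Filling pair $i$ sets $\xi_i=1/2$ and changes $Q$ by
$$32\big(q(\xi')-q(\xi)\big)-\omega_{J+1},$$
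where $\xi'$ is $\xi$ with variable $i$ flipped. This is positive exactly when the flip is improving.

The next move must remove a 1. Emptying another pair raises $\pi$, and returning to $\xi$ lowers $Q$. The remaining move leads to $\xi'$ and raises $Q$ by $32(q(\xi')-q(\xi))+\omega_{J+1}>0$. This proves the first claim.

For the second claim, it remains to improve every state that is not pure.

- If $|\sigma|=m$, some pair is empty, and adding a 1 to it lowers $\pi$.
- If $|\sigma|=m+1$ and $z=1$, clearing $z$ lowers $\pi$.
- Otherwise some pair $i$ is full. Since $q$ is affine in $\xi_i$, one of the two removals from this pair does not lower $q$. That removal preserves $\pi$ and lowers $|\sigma|$, so it raises $Q$. ∎

### B.3 Proof of Theorem 4.4

Let $\sigma^0$ be the pure state of $\xi^0$. Fix $a^*\in A^0$ and $b^*\in B^0$. The instance has three groups of columns.

- **Objective columns.** Up to a constant, $Q$ is a signed sum of $O(N)$ terms $\omega_j\sigma^T$ with $|T|\le6$, since the factor 64 clears all denominators. By Lemma B.2, $O(N^{\rho+7})$ columns have total gain $Q$ plus a constant on valid assignments.
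- **Seed columns.** For each $u\in U$ with $\sigma^0_u=1$, take $\{u,x,b^*\}$ for all $x\in A\setminus A^0$. For each $u$ with $\sigma_u^0=0$, take $\{u,a^*,x\}$ for all $x\in B\setminus B^0$. On valid assignments their total gain is $(M-S)\sum_u\Gamma_{\{u\},1,1}$, which is constant by (4).
- **Frame columns.** Take $\Lambda=N^{\rho+9}$ copies of the frame.

Thus $d=O(N^{\rho+11})\le N^{\rho+12}$. Each point has a conflict and hence a singleton column, so the points are distinct.

The function $(n,a)\mapsto h_n(a)$ has bounded partial derivatives on $0\le a\le n$, so a move changes the gain of one column by $O(1)$. The gain of the first two groups therefore changes by $O(N^{\rho+7})=o(\Lambda/N)$. By Lemma B.1, every improving move from a valid assignment leads to a valid one. On valid assignments, $F$ is a constant minus $Q$.

*Steps 1–3 fix every valid assignment.* Consider moving a point $x$ from its cluster $a$ to the other cluster $b$. The frame gain does not rise, so $F(P')-F(P)\ge-o(\Lambda/N)$.

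In at least $\Lambda$ coordinates, namely the copies of $\{x\}$, the center $c_b$ changes from $0$ to $1/(n_b+1)$. Hence
$$(n_b+1)D(c_b',c_b)\ge\Lambda h_{n_b+1}(1)\ge\kappa\Lambda/N.$$
Now (2) gives $D(x,c_b)>D(x,c_a)$. So the unique nearest center of every point is its own.

*The seeds produce $\sigma^0$.* With probability $2(M-S)^2/(N(N-1))\ge1/3$, one seed $v$ lies in $A\setminus A^0$ and the other seed $v'$ lies in $B\setminus B^0$. Neither belongs to an objective column. They belong to equally many frame columns, and to $m$ and $m+1$ seed columns respectively. So $|v|-|v'|=-1$.

Let $D_{10}$ and $D_{01}$ be the positive one-dimensional divergences $D(1,0)$ and $D(0,1)$. For a binary vector $x$,
$$D(x,v)-D(x,v')=-D_{01}-(D_{10}+D_{01})\langle x,v-v'\rangle.$$
The inner product is at least $\Lambda-N$ for $x\in A$ and at most $N-\Lambda$ for $x\in B$. It equals $2\sigma^0_x-1$ for $x\in U$. The first iteration therefore produces the valid assignment $\sigma^0$.

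The second iteration enters the New Step without ties, so K-means and C-LO stop. Under D-LO, every iteration from the second onward enters the New Step and makes one move that increases $Q$, until none is left. Lemma B.3 gives part 1.

*Part 2.* Add $N^{\rho+15}$ copies of the singleton column of every point. One such set of singletons has gain $\chi(n_1)+\chi(n_2)$, where
$$\chi(n)=n^2\psi(1/n)=\int_0^1(1-t)\,\psi''(t/n)\,dt.$$
For the three generators, $\psi''(t/n)$ is a positive constant times $(n/(n+t))^k$, with $k=1,2,3$ respectively. We compute
$$\frac{\partial^2}{\partial n^2}\Big(\frac n{n+t}\Big)^k=\frac{kt\,n^{k-2}\big((k-1)t-2n\big)}{(n+t)^{k+2}}.$$
For $n\ge1$ this is nonpositive when $0\le t\le1$, and it is $-\Omega(n^{-3})$ when $\frac14\le t\le\frac12$. Thus $\chi''\le-\Omega(N^{-3})$ on $[1,N]$.

Take a D-local solution. Both of its clusters are nonempty. If it were unbalanced, moving any point from the larger cluster to the smaller would gain $\Omega(N^{\rho+12})$ in the new columns and lose $O(N^{\rho+11})$ in all the others. So it is balanced.

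The new columns have the same gain on all balanced assignments. The last claim of Lemma B.1, together with the bound $o(\Lambda/N)$ above, shows that the solution is valid. By Lemma B.3, it is pure and encodes a local optimum. ∎

### B.4 Proofs of Theorems 4.5 and 4.6

**Proof of Theorem 4.5.** Theorem 3.2 covers polynomial generators.

For any other generator, take the instance of Lemma 4.1 with $\ell=\lceil\tau\log_2N\rceil$. Part 1 of Lemma 4.3 supplies a ladder of length $3\ell+2$. Theorem 4.4 with $\rho=2$ gives $d\le N^{14}$ and at least $2(2^{\ell+1}-2)\ge N^\tau$ iterations. The exponent 14 does not depend on $\tau$, so no polynomial in $d,R,W$ bounds the number of iterations.

For KL and Itakura–Saito, part 2 of Lemma 4.3 allows $\ell=\Theta(N)$. ∎

**Proof of Theorem 4.6.** Take a lexicographic instance with $m$ variables and $J$ tests. Let $N$ be the least odd integer above a sufficiently large constant multiple of $m+J$. Lemma 4.3 provides a ladder of length $J+2$. Part 2 of Theorem 4.4 then reduces the PLS-complete problem of Scheder and Tantow (2025) to finding a D-local solution.

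For $\psi_{\rm IG}$, the ladder is computable in polynomial time, so this is an ordinary PLS reduction. The problem belongs to PLS because, by (1), $\operatorname{lcm}(1,\dots,2N)\,F(P)$ is an integer computable in polynomial time.

For $\psi_{\rm KL}$ and $\psi_{\rm IS}$, the integer coefficients of a ladder of length $\Omega(N)$ have polynomial total size and depend only on $N$. They form the advice, and the rest of the reduction runs in polynomial time. ∎
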